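# Sharp Detection Boundaries for Granger Causality in Large Gaussian Panels with Nearly Integrated Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how weak a Granger-causal effect can be and still be detected in a large panel when the candidate cause has a root at or near one. We construct a power enhancement component that is triggered under the null with probability at most $1/N$, for all panel dimensions $N$ and $T$. This guarantee needs Gaussian outcome errors that are independent across units. It leaves autoregressive roots, regressors and feedback unrestricted. We study power in Gaussian panels with $\log N=o(T^{1/3})$, heterogeneous stable outcome dynamics, and first-order autoregressive regressors with a common root near one. About $N^\theta$ random units are causal, with effects of a common standardized size. We find the detection boundary in closed form and show that the component attains it. At a unit root with $\theta<1/2$, the critical standardized coefficient is $\pi(1-\theta)/(T\sqrt\theta)$, with no logarithmic penalty for multiplicity. We also find the sharp unit-root boundary when the non-causal units have arbitrary regressors and, for one lag, when both series are random walks.

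## 1. Introduction

Panel Granger causality tests ask whether one series helps to predict another in at least one of $N$ units observed for $T$ periods. Dumitrescu & Hurlin (2012) average unit-level Wald statistics, and Juodis et al. (2021) use a bias-corrected pooled estimator. Both lose power when few units are causal. Gu & Yu (2026) address this with the power enhancement (PE) principle of Fan et al. (2015). They add a thresholded maximum of the Wald statistics, which detects coefficients of order $\sqrt{\log N\log\log T/T}$. Their theory assumes stationarity, and they leave the nonstationary case open.

Persistence makes the problem harder in two ways. First, a nearly integrated regressor whose shocks are correlated with the outcome errors distorts each Wald statistic (Stambaugh, 1999), and the distortions accumulate across units. Lag augmentation restores standard limits (Toda & Yamamoto, 1995; Emirmahmutoglu & Kose, 2011), but gives up the fast convergence that an integrated regressor offers. Second, the Fisher information of a unit remains random in large samples, so the stationary theory does not say what power is achievable.

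In this work we address both difficulties. Our component uses most of the sample to form groups of promising units. From the remaining periods it extracts signs that are exactly fair under the null. With Gaussian errors independent across units, its false-alarm probability is at most $1/N$, whatever the roots, regressors and feedback (Theorem 3.3).

Our power results concern independent Gaussian units, about $N^\theta$ of which are causal, with $\log N=o(T^{1/3})$.

* Theorem 3.6 gives the sharp boundary for stable outcomes and autoregressive regressors with a common root $\phi$ near one. It depends on persistence through $\kappa=\lim T(1-\phi)/\log N$. At $\kappa=0$ it jumps to zero as $\theta$ crosses $1/2$. As $\kappa\to\infty$ it converges to the boundary of Ingster (1997) and Donoho & Jin (2004). The component attains it without knowing any parameter.
* Theorem 3.8 gives the sharp unit-root boundary when the non-causal units have arbitrary regressors. The critical coefficient is still a constant multiple of $1/T$.
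* Corollary 3.9 shows that every way of combining ideal unit-level Wald statistics is strictly suboptimal at an exogenous unit root with $\theta<1/2$.
* Theorem 3.10 extends the unit-root results to the one-lag model in which the outcome is also a random walk.

The closest results on the limits of detection treat sparse mixtures with a known null law. Cai et al. (2011) showed that a sparse change of variance can be detected at a constant size, which is the mechanism behind our $\kappa=0$ case. Cai & Wu (2014) and Kotekal (2022) give general large-deviation formulas. Here the null contains unknown autoregressive parameters and an unknown feedback law for every unit. We show that requiring validity under all of these does not move the boundary.

## 2. Methods

### 2.1. Model Setup

We observe $(y_{i,t},x_{i,t})$ for $i\le N$ and $1\le t\le T$. For a fixed known lag order $K$ and $t>K$,

$$y_{i,t}=\alpha_i+\sum_{j=1}^K\gamma_{ij}y_{i,t-j}+\sum_{j=1}^K\beta_{ij}x_{i,t-j}+\epsilon_{i,t}.\tag{1}$$

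The null hypothesis $H_0$ is that every $\beta_{ij}$ is zero.

**Notation.** Let $L=\log N$, and let $\mathcal F_t$ be the history of the whole panel through time $t$. We write $\Delta x_t=x_t-x_{t-1}$ and set $\operatorname{sgn}0=0$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ do not depend on $i$, $N$ or $T$. We drop the index $i$ when discussing one unit.

### 2.2. Power Enhancement

Let $\mathcal N$ consist of the integers $n=\lfloor T/2^j\rfloor$, $5\le j\le N+4$, that satisfy $n\ge\max\{\sqrt T,2K+1\}$. For each $n\in\mathcal N$, put $S=T-9n$ and carry out two steps.

**Step 1: groups.** This step uses the periods $K+1<t\le S$. Regress $y_t$ on a constant, its own $K$ lags and $\Delta x_t$. Let $\hat{\mathbf e}$ be the residual vector, $\hat s$ its root mean square, and $\hat\varrho$ the coefficient of $\Delta x_t$. Let $\tilde{\mathbf x}$ be the demeaned vector of the $x_{t-1}$, and let $\hat\tau^2$ be the average of $(\Delta x_t)^2$. For a trial root $\varphi\in\mathbb R$, define

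$$V_i=\frac{\|\tilde{\mathbf x}\|^2}{\hat\tau^2},\qquad Z_i(\varphi)=\frac{\tilde{\mathbf x}^\top\hat{\mathbf e}-(1-\varphi)\hat\varrho\|\tilde{\mathbf x}\|^2}{\hat s\|\tilde{\mathbf x}\|}.$$

Repeat the regression without $\Delta x_t$, obtaining residuals $\check{\mathbf e}$ with root mean square $\check s$. Put $Y_i=\mathbf c^\top\check{\mathbf e}/\check s$, where $\mathbf c$ is the unit vector whose $k$th entry is proportional to $\cos\{\pi(k-\frac12)/(S-K-1)\}$. Undefined statistics are set to zero. Let $\mathcal A_n$ be the family of nonempty sets of the form

$$\{i:V_i\ge v,\ \pm Z_i(\varphi)\ge z\}\quad\text{or}\quad\{i:Y_i\ge z\},\qquad v,z,\varphi\in\mathbb R.$$

**Step 2: signs.** For $k=1,2,3$, consider the segment $(S+2kn,\,S+(2k+1)n]$ and the dates

$$D_k=\{S+2kn+j(K+1):1\le j\le m\},\qquad m=\lfloor(n-K)/(K+1)\rfloor.$$

Stack the $3m$ outcomes at these dates in $\mathbf y$. Let $\mathbf W$ have the corresponding rows $(1,y_{t-K},\dots,y_{t-1},y_{t+1},\dots,y_{t+K})$, and let $\boldsymbol\Pi$ project onto the orthogonal complement of its columns. With $\mathbf d_k=\mathbf 1_{D_1}-\mathbf 1_{D_k}$, define

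$$\begin{aligned}
M^{(1)}_{i,n}&=\operatorname{sgn}(x_{S+n}-x_1)\cdot\operatorname{sgn}(\mathbf d_2^\top\boldsymbol\Pi\mathbf y),\\
M^{(2)}_{i,n}&=\operatorname{sgn}\big(\|\boldsymbol\Pi\mathbf d_2\|\,|\mathbf d_3^\top\boldsymbol\Pi\mathbf y|-\|\boldsymbol\Pi\mathbf d_3\|\,|\mathbf d_2^\top\boldsymbol\Pi\mathbf y|\big).
\end{aligned}$$

The first sign responds to predictable movement of the regressor. A random walk has none, so the second asks whether distant segments differ more than adjacent ones.

The PE component is

$$J_{PE}=\sqrt N\cdot\mathcal M\cdot I\{\mathcal M>2\log(12N^5)\},\qquad \mathcal M=\max_{n\in\mathcal N}\max_k\max_{A\in\mathcal A_n}\frac1{|A|}\Big(\sum_{i\in A}M^{(k)}_{i,n}\Big)^2,\tag{2}$$

where an empty maximum is zero. One may add $J_{PE}$ to any valid test statistic, or reject whenever $J_{PE}>0$.

*Remark* 2.1 (Origin of the ingredients). $Z_i(\varphi)$ is a version of the $Q$-statistic of Campbell & Yogo (2006), and $Y_i$ is a low-frequency transform as in Müller & Watson (2008). Exact inference by two-sided autoregression is due to Ogawara (1951) and Hannan (1955); see also Dufour & Torrès (2000). Campbell & Dufour (1995) use signs to handle feedback. Arias-Castro & Wang (2017) and Duan et al. (2020) test a global null by summing one sign per hypothesis over data-dependent sets.

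## 3. Theoretical Properties

All proofs are in Appendix A. We begin with the null hypothesis.

**Assumption 3.1.** Given $\mathcal F_{t-1}$, the errors $\epsilon_{1,t},\dots,\epsilon_{N,t}$ are independent, and $\epsilon_{i,t}$ is normal with mean zero and constant variance $\sigma_i^2>0$.

Under this assumption the outcomes may be stable, integrated or explosive. The regressors may share stochastic trends and may respond in any way to current and past outcomes.

**Proposition 3.2.** *Under Assumption 3.1 and $H_0$, for each $n$ and $k$, the signs $M^{(k)}_{1,n},\dots,M^{(k)}_{N,n}$ are independent and symmetric given $\mathcal F_{S+n}$.*

**Theorem 3.3** (Finite-Sample Null Behavior).

*(i) Under Assumption 3.1 and $H_0$, $\mathbb P(J_{PE}>0)\le1/N$ for all $N$ and $T$.*

*(ii) Suppose instead that the units are independent and that there are stationary laws $\mathbb Q_i$ with the following property. For all $t,k\ge1$, the law of $(y_{i,t+k},y_{i,t+k+1},\dots)$ given $\mathcal F_t$ is within expected total variation distance $C_0e^{-k/C_0}$ of $\mathbb Q_i$. Then*
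$$\mathbb P(J_{PE}>0)\le 1/N+3C_0N^2e^{-\sqrt T/C_0}.$$

Thus normality can be dropped when the outcomes forget the past geometrically and $\log N=o(\sqrt T)$. We now describe the alternatives.

**Assumption 3.4.** The units are independent. Their labels $\omega_i$ are independent of each other and of the shocks. Each label equals $1$ or $-1$ with probability $N^{\theta-1}/2$ apiece, and $0$ otherwise, for a fixed $\theta\in(0,1)\setminus\{1/2\}$. For $t\ge1$,

$$\begin{aligned}
x_{i,t}&=\mu_i'+\xi_{i,t},\qquad \xi_{i,t}=\phi\,\xi_{i,t-1}+u_{i,t},\\
y_{i,t}-\mu_i&=\sum_{j=1}^K\gamma_{ij}(y_{i,t-j}-\mu_i)+\beta_i\xi_{i,t-1}+\epsilon_{i,t},
\end{aligned}$$

with $\xi_{i,0}=0$ and $y_{i,t}=\mu_i$ for $t\le0$. The pairs $(\epsilon_{i,t},u_{i,t})$ are i.i.d. over time and centered normal, with standard deviations $\sigma_i,\tau_i>0$ and correlation $|\rho_i|\le1-1/C$. The roots of $a_i(z)=1-\sum_j\gamma_{ij}z^j$ have modulus at least $1+1/C$. Finally,

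$$\beta_i=\omega_i\,\frac bT\,\frac{\sigma_i\sqrt{1-\rho_i^2}}{\tau_i}.$$

The corresponding null panel has all $\omega_i=0$. We call $b/T$ the standardized coefficient.

**Assumption 3.5.** We have $N\to\infty$ and $\log N=o(T^{1/3})$. With $c=T(1-\phi)$, one of the following holds.

(a) $c\in\mathbb R$ and $b>0$ are fixed. We then put $\kappa=0$ and $h=b\sqrt{\nu(c)}$. Here $\nu(c)$ is the largest eigenvalue of the covariance operator on $L^2[0,1]$ of the demeaned process $\int_0^te^{-c(t-s)}dB_s$, with $B$ a standard Brownian motion. In particular $\nu(0)=1/\pi^2$.

(b) $c\to\infty$, $c/\log N\to\kappa\in[0,\infty)$, and $b=hc$ for a fixed $h>0$.

For $\theta>1/2$, set $h^*(\theta,\kappa)=0$. For $\theta<1/2$, set

$$h^*(\theta,\kappa)=\begin{cases}\dfrac{2(1-\theta)}{\sqrt{\theta+\kappa}+\sqrt{\theta(1+\kappa)}},&\kappa(4\theta-1)\le1-4\theta^2,\\[3mm]\dfrac{\sqrt{2(1-2\theta)(\kappa-1+2\theta)}}{\kappa},&\text{otherwise.}\end{cases}\tag{3}$$

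We say that *detection is impossible* if, for every sequence of tests, the worst-case Type I and Type II errors sum to at least $1-o(1)$. Worst cases are taken over the unit-specific parameters, and probabilities average over the labels.

**Theorem 3.6** (Sharp Detection Boundary). *Let Assumptions 3.4 and 3.5 hold.*

*(i) If $h>h^*(\theta,\kappa)$, then $\mathbb P(J_{PE}>0)\to1$, uniformly in the unit-specific parameters.*

*(ii) If $h<h^*(\theta,\kappa)$, detection is impossible. This is so even if $\gamma_{ij}=0$ and all parameters other than the levels $\mu_i$ and the labels are known.*

*Remark* 3.7 (The two ends of the boundary). At $\phi=1$ and $\theta<1/2$, the threshold is $b=\pi(1-\theta)/\sqrt\theta$. It tends to $\pi/\sqrt2$ as $\theta\uparrow1/2$ and then drops to zero. A typical causal unit has bounded noncentrality at this scale. Detection succeeds because a few of the $N^\theta$ causal units have regressors that wander far enough to produce noncentrality of order $\log N$.

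In regime (b) with $\kappa>0$, a typical causal unit has noncentrality about $2r\log N$, with $r=\kappa h^2/4$. As $\kappa\to\infty$, the critical $r$ tends to $(1-\sqrt\theta)^2$ for $\theta\le1/4$ and to $1/2-\theta$ for $1/4<\theta<1/2$. This is the Ingster–Donoho–Jin boundary.

The next theorem removes the restriction on the regressors of non-causal units.

**Theorem 3.8** (Arbitrary Regressors in the Non-Causal Units). *Let $N\to\infty$ and $\log N=o(T^{1/3})$. Modify Assumption 3.4 as follows. Causal units have $\phi=1$ and $\beta_i=\omega_ib'\sigma_i/(T\tau_i)$ for a fixed $b'>0$. Non-causal units keep their outcome equations but may have any regressors compatible with Assumption 3.1 and independence across units. Worst cases also range over these regressors.*

*(i) If $\theta>1/2$ or $b'>\pi\sqrt{(1-\theta)/\theta}$, then $\mathbb P(J_{PE}>0)\to1$ uniformly.*

*(ii) If $\theta<1/2$ and $b'<\pi\sqrt{(1-\theta)/\theta}$, detection is impossible, for every common value $\rho_i=\rho$.*

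For $\theta<1/2$, unrestricted regressors therefore multiply the critical coefficient by exactly $\{(1-\theta)(1-\rho^2)\}^{-1/2}$.

**Corollary 3.9** (Wald Statistics Are Not Enough). *In Theorem 3.6, let $\phi=1$, $\rho_i=0$, $\gamma_{ij}=0$ and $\theta<1/2$. Consider tests that depend only on the $N$ ideal full-sample statistics $\sum_t\tilde x_{i,t-1}y_{i,t}/(\sigma_i\|\tilde{\mathbf x}_i\|)$. For these tests, detection is impossible when $b<\pi\sqrt{(1-\theta)/\theta}$.*

This covers averages, maxima, higher criticism and all combinations of the resulting $p$-values. They discard the information in $V_i$.

Finally, we allow the outcome to be integrated. For $K=1$, put $s_j=y_{S+jn}$ for $1\le j\le9$, and define

$$q_j=s_{j-1}-2s_j+s_{j+1},\qquad g_k=s_{2k-1}-2s_{2k+1}+s_{2k+3},$$
$$U=(g_1+g_2)(q_4-2q_6+q_8)-(g_2+g_3)(q_2-2q_4+q_6),$$
$$M^{(3)}_{i,n}=\operatorname{sgn}\{(g_1-g_3)(3g_1+4g_2+3g_3)\,U\}.$$

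Enlarge the maximum in (2) by this sign, summed over the groups obtained when Step 1 is applied to $\Delta y$ in place of $y$.

**Theorem 3.10** (Two Random Walks). *Let $K=1$. The enlarged component satisfies Theorem 3.3(i). Theorem 3.6 with $\phi=1$ and Theorem 3.8 hold for it, with the same boundaries, when every outcome equation is replaced by $\Delta y_{i,t}=\mu_i+\beta_i\xi_{i,t-1}+\epsilon_{i,t}$ with $y_{i,0}=0$.*

## 4. Discussion

For sparse detection, persistence is measured by $T(1-\phi)/\log N$. With $N=300$ and $T=56$, the dimensions of the application in Gu & Yu (2026), a root of $0.9$ already makes this ratio close to one.

The results have limits. The power theory is asymptotic and Gaussian, and concerns effects of the critical order. We report no simulations, and the threshold in (2) is conservative. Theorem 3.3(ii) shows that the component does not respond to short-memory causes of stable outcomes, so it complements stationary tests. The case $\theta=1/2$, finer rates for $\theta>1/2$, heterogeneous roots among the causal units, and cross-sectionally dependent errors remain open.

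## References

Arias-Castro, E. and Wang, M. Distribution-free tests for sparse heterogeneous mixtures. *TEST*, 26, 2017.

Bryc, W. and Dembo, A. Large deviations for quadratic functionals of Gaussian processes. *J. Theoret. Probab.*, 10, 1997.

Cai, T. T., Jeng, X. J., and Jin, J. Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. B*, 73, 2011.

Cai, T. T. and Wu, Y. Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory*, 60, 2014.

Campbell, B. and Dufour, J.-M. Exact nonparametric orthogonality and random walk tests. *Rev. Econ. Stat.*, 77, 1995.

Campbell, J. Y. and Yogo, M. Efficient tests of stock return predictability. *J. Financ. Econ.*, 81, 2006.

Donoho, D. and Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32, 2004.

Duan, B., Ramdas, A., Balakrishnan, S., and Wasserman, L. Interactive martingale tests for the global null. *Electron. J. Stat.*, 14, 2020.

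Dufour, J.-M. and Torrès, O. Markovian processes, two-sided autoregressions and finite-sample inference for stationary and nonstationary autoregressive processes. *J. Econometrics*, 99, 2000.

Dumitrescu, E.-I. and Hurlin, C. Testing for Granger non-causality in heterogeneous panels. *Econ. Model.*, 29, 2012.

Emirmahmutoglu, F. and Kose, N. Testing for Granger causality in heterogeneous mixed panels. *Econ. Model.*, 28, 2011.

Fan, J., Liao, Y., and Yao, J. Power enhancement in high-dimensional cross-sectional tests. *Econometrica*, 83, 2015.

Gu, Y. and Yu, X. Power-boosted Granger-causal discovery for large heterogeneous panel data. *ICML*, PMLR 306, 2026.

Hannan, E. J. Exact tests for serial correlation. *Biometrika*, 42, 1955.

Ingster, Y. I. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6, 1997.

Juodis, A., Karavias, Y., and Sarafidis, V. A homogeneous approach to testing for Granger non-causality in heterogeneous panels. *Empir. Econ.*, 60, 2021.

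Kotekal, S. Statistical limits of sparse mixture detection. *Electron. J. Stat.*, 16, 2022.

Müller, U. K. and Watson, M. W. Testing models of low-frequency variability. *Econometrica*, 76, 2008.

Ogawara, M. A note on the test of serial correlation coefficients. *Ann. Math. Statist.*, 22, 1951.

Plachky, D. and Steinebach, J. A theorem about probabilities of large deviations with an application to queuing theory. *Period. Math. Hungar.*, 6, 1975.

Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

Stambaugh, R. F. Predictive regressions. *J. Financ. Econ.*, 54, 1999.

Toda, H. Y. and Yamamoto, T. Statistical inference in vector autoregressions with possibly integrated processes. *J. Econometrics*, 66, 1995.

# Appendix

## A. Technical Lemmas and Proofs

Put $\varepsilon=N^{\theta-1}$ and $\ell=T/(1+|c|)$, and write $a(z)=\sum_{j=0}^Ka_jz^j$. The statistics are invariant to the location and positive scale of each series. When analyzing power we therefore take $\mu=\mu'=0$ and $\tau=\sigma\sqrt{1-\rho^2}=1$. Then $\epsilon_t=\varrho u_t+e_t$, where $|\varrho|\le C$ and the $u_t,e_t$ are independent standard normals. Assumption 3.5 gives

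$$T\le C\ell L,\qquad |1-\phi|\le1/\ell,\qquad b/T\asymp1/\ell,\qquad L=o(\sqrt\ell).\tag{S.1}$$

### A.1. Lemmas

**Lemma A.1.** *Let $\Lambda=dP_1/dP_0$ and $p\in[1,2]$. If $N\varepsilon^p\mathbb E_0\Lambda^p\to0$, then the total variation distance between $P_0^{\otimes N}$ and $\{(1-\varepsilon)P_0+\varepsilon P_1\}^{\otimes N}$ tends to zero.*

*Proof.* For $x\ge-1$ we have $(\sqrt{1+x}-1)^2\le\min\{x^2,|x|\}\le|x|^p$. So the squared Hellinger distance for one unit is at most $\varepsilon^p\mathbb E_0|\Lambda-1|^p\le2\varepsilon^p\mathbb E_0\Lambda^p$. Squared Hellinger distance is subadditive over products. □

For $0\le t<h^{-2}$ and $r>0$, define

$$\Psi_h(t)=\frac\kappa2\Big(1-\sqrt{1-th^2}\Big),\qquad I_h(r)=\Big(\frac{\sqrt r}h-\frac{\kappa h}{4\sqrt r}\Big)_+^2.$$

For $\kappa>0$, $I_h$ is the upper-tail rate of the Ornstein–Uhlenbeck energy (Bryc & Dembo, 1997). We need it for a demeaned triangular array.

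**Lemma A.2.** *Let $\tilde{\boldsymbol\xi}$ be the demeaned vector $(\xi_{t-1})_{t_0<t\le S}$, with $t_0$ fixed, and let $Q=b^2\|\tilde{\boldsymbol\xi}\|^2/T^2$. In regime (b), suppose $S/T\to1$. In regime (a), suppose $S/T\to f\in(0,1]$, and compute $h$ on $[0,f]$ in place of $[0,1]$. Then*

$$\mathbb Ee^{tQ/2}=N^{\Psi_h(t)+o(1)}\quad(0\le t<h^{-2}),\qquad \mathbb P(Q\ge2rL)=N^{-I_h(r)+o(1)}\quad(r>0).$$

*Proof.* Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}(\tilde{\boldsymbol\xi})/T^2$. Then

$$\log\mathbb Ee^{tQ/2}=-\tfrac12\sum_j\log(1-tb^2\nu_j).\tag{S.2}$$

In regime (a), the rescaled covariance kernels converge in $L^2$. Hence $b^2\nu_1\to h^2$, and this limit is continuous in $f$. Also $\sum_j\nu_j=O(1)$, so (S.2) is bounded.

In regime (b), the precision matrix of $(\xi_1,\dots,\xi_{S-1})$ differs in one diagonal entry from the tridiagonal Toeplitz matrix with eigenvalues $(1-\phi)^2+4\phi\sin^2(\pi j/2S)$. Deleting initial coordinates and demeaning are compressions of bounded codimension. By interlacing, $\nu_j$ is bounded above and below, after a bounded shift of $j$, by

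$$\{c^2+4\phi T^2\sin^2(\pi j/2S)\}^{-1}.$$

Moreover $\nu_1\le c^{-2}$, because the map from $u$ to $\xi$ has norm at most $(1-\phi)^{-1}$. Thus $b^2\nu_1\to h^2$. By dominated convergence of Riemann sums, (S.2) equals

$$-\frac c2\int_0^\infty\log\Big(1-\frac{th^2}{1+\pi^2x^2}\Big)dx+o(c)=\frac c2\Big(1-\sqrt{1-th^2}\Big)+o(c).$$

This proves the first claim. Chernoff's inequality gives the upper bound in the second, since $I_h(r)=\sup_{0\le t<h^{-2}}\{tr-\Psi_h(t)\}$.

If $\kappa=0$, the lower bound holds because $Q$ stochastically dominates $b^2\nu_1\chi_1^2$. If $\kappa>0$, we use the theorem of Plachky & Steinebach (1975). It states that if $L^{-1}\log\mathbb Ee^{tX}\to\Psi(t)$ on $[0,t_1)$, with $\Psi$ differentiable and strictly convex, then
$$L^{-1}\log\mathbb P\{X\ge L\Psi'(t)\}\to\Psi(t)-t\Psi'(t),\qquad 0<t<t_1.$$
Here $\Psi_h'$ takes every value above $\kappa h^2/4$. Smaller $r$ follow by monotonicity. □

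**Lemma A.3.**

*(i) If $h<h^*$, there is $p\in(1,2]$ with $p(p-1)h^2<1$ and $1-p(1-\theta)+\Psi_h(p(p-1))<0$.*

*(ii) If $h>h^*$, there are $r>0$ and $p\ge1$ such that*
$$E_1=\theta-I_h(r)-(p-1)^2r,\qquad E_0=1-I_h(r)-p^2r$$
*satisfy $E_1>0$ and $2E_1>E_0$.*

*Proof.* If $\theta>1/2$, only (ii) applies, and we take $p=1$ and $r$ small. Now let $\theta<1/2$. For $w\in(0,1)$, put

$$p(w)=\frac{1+\kappa w}{1-\theta},\qquad F(w)=\frac{4w(1-w)}{p(w)\{p(w)-1\}}.$$

With $x=w/(1-w)$,

$$\frac{4(1-\theta)^2}{F(w)}=\frac\theta x+(\theta+\kappa)(1+\kappa)x+\theta(1+\kappa)+\theta+\kappa.$$

So $F$ is unimodal, with its peak at $x^2=\theta/\{(\theta+\kappa)(1+\kappa)\}$. The peak has $w\le1/2$, with equality only for $\kappa=0$. It satisfies $p(w)\le2$, that is $\kappa w\le1-2\theta$, exactly when $\kappa(4\theta-1)\le1-4\theta^2$. Evaluating $F$ at the peak or at $w=(1-2\theta)/\kappa$ gives

$$h^{*2}=\max\{F(w):p(w)\le2\}.$$

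Fix the maximizer $w$ and put $p=p(w)$. Then $p(p-1)h^{*2}=4w(1-w)\le1$ and $1-p(1-\theta)=-\kappa w$.

(i) If $\kappa>0$ and $h<h^*$, then $\Psi_h(p(p-1))<\kappa w$, as required. If $\kappa=0$, then $p<2$, and a slightly larger $p$ works.

(ii) Take $r=\kappa h^{*2}/\{4(1-2w)\}$ if $\kappa>0$, and $r=(1-\theta)/(2p-1)$ if $\kappa=0$. In both cases $I_{h^*}(r)=p(p-1)r-\kappa w>0$. At $h=h^*$ this gives

$$E_1=(p-1)G,\qquad E_0=pG,\qquad G=1-\theta-(2p-1)r.$$

For $\kappa=0$ we have $G=0$. For $\kappa>0$,

$$(\log F)'(w)=\frac{\kappa G}{p(p-1)r(1-\theta)}.$$

Hence either $G=0$, or the constraint binds, in which case $p=2$ and $G\ge0$. Thus $E_1\ge0$ and $2E_1=E_0$ at $h^*$. Increasing $h$ strictly lowers $I_h(r)$, which makes both required inequalities strict. □

From now on $n\in\mathcal N$ satisfies $n\asymp\ell$, and $Q$ refers to the periods of Step 1 unless stated otherwise. Put $\zeta=\tilde{\boldsymbol\xi}^\top\mathbf e/\|\tilde{\boldsymbol\xi}\|$. It is standard normal and independent of $Q$.

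**Lemma A.4.** *Fix $r_0>0$. With probability tending to one, the following hold uniformly over units.*

*(i) $b^2V_i/T^2=\{1+o(1)\}Q_i$.*

*(ii) If $Q_i\ge r_0L$, then $Z_i(\phi)=\omega_i\sqrt{Q_i}+\zeta_i+o(\sqrt L)$.*

*(iii) $Y_i=\sigma_i^{-1}\sum_tc_t(\epsilon_{i,t}+\beta_i\xi_{i,t-1})+o(\sqrt L)$, where $c_t$ are the entries of $\mathbf c$.*

*(iv) $|\xi_{i,S}|\le C\sqrt{\ell L}$, and $|u_{i,1}|,|y_{i,S-j}|\le C\sqrt L$ for $0\le j<K$.*

*Proof.* For a standard normal vector $\mathbf g$ and a fixed matrix $\mathbf A$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives

$$|\mathbf g^\top\mathbf A\mathbf g-\operatorname{tr}\mathbf A|\le C(\|\mathbf A\|_F\sqrt L+\|\mathbf A\|L)$$

with probability at least $1-2N^{-3}$. We apply this bound and the Gaussian tail bound a bounded number of times per unit. The latter gives (iv) and $|\zeta|\le C\sqrt L$.

The matrix taking $u$ to $\xi$ has bounded entries, norm at most $C\ell$, and squared Frobenius norm at most $CT\ell\le C\ell^2L$. The same holds after demeaning. Hence $\|\boldsymbol\xi\|^2\le C\ell^2L$. Let $y^0$ be the outcome generated with $\beta=0$. By stability and (S.1),

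$$\sum_t\{(y_t-y_t^0)^2+(\Delta x_t-u_t)^2\}\le CL.\tag{S.3}$$

The sample second moments of $(1,y_t^0,\dots,y_{t-K}^0,u_t)$ are within $C\sqrt{L/T}$ of their stationary values, which form a uniformly positive definite matrix. Together with (S.3), this shows that the fitted lag coefficients in both regressions tend to $\gamma$. It also gives $\hat\varrho=\varrho+o(1)$, $\hat s,\hat\tau\to1$ and $\check s/\sigma\to1$. This proves (i).

The inner product of $\tilde{\boldsymbol\xi}$ with $u$, or with a lag of $y^0$, is a Gaussian quadratic form. Its matrix has norm at most $C\ell$ and Frobenius norm at most $C\ell\sqrt L$. Its trace is $O(T)$, because the coefficients of a stable filter are summable. These inner products are therefore $O(\ell L)$. By (S.3), the same holds for lags of $y$.

Since $\Delta x_t+(1-\phi)\xi_{t-1}=u_t$, the numerator of $Z_i(\phi)$ is

$$\beta\|\tilde{\boldsymbol\xi}\|^2+\tilde{\boldsymbol\xi}^\top\mathbf e+o(\ell L).$$

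If $Q\ge r_0L$, then $\|\tilde{\boldsymbol\xi}\|\asymp\ell\sqrt L$, and (ii) follows. Finally, $\mathbf c\perp\mathbf 1$, and the inner product of $\mathbf c$ with each lag of $y$ is $O(\sqrt L)$. This gives (iii). □

**Lemma A.5.** *There is $\eta>0$ such that, for large $N$ and every history satisfying Lemma A.4(iv):*

*(i) if $\phi\ne1$ and $\omega_i=1$, then $\operatorname{sgn}(c)\,\mathbb E(M^{(1)}_{i,n}\mid\mathcal F_S,\omega_i)\ge\eta$;*

*(ii) if $\phi=1$ and $\omega_i=\pm1$, then $\mathbb E(M^{(2)}_{i,n}\mid\mathcal F_S,\omega_i)\ge\eta$.*

*Proof.* All probabilities are conditional, and all bounds are uniform over the histories and parameters. For $t\in D_1\cup D_2\cup D_3$, put

$$f_t=\sum_{j,l=0}^Ka_ja_ly_{t+j-l}=\sum_{j=0}^Ka_j(\epsilon_{t+j}+\beta\xi_{t+j-1}).$$

Then $\boldsymbol\Pi\mathbf f=(\sum_ja_j^2)\boldsymbol\Pi\mathbf y$, so we may replace $\mathbf y$ by $\mathbf f$ in both signs.

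After time $S$ we have $\max_t|\beta\xi_t|=O_p(\sqrt{L/n})$. On the three segments, $y$ is therefore uniformly within $O_p(\sqrt{L/n})$ of a stationary autoregression $y^{\rm st}$ with the same errors. The variable $\sum_ja_j\epsilon_{t+j}$ is uncorrelated with $y_s^{\rm st}$ for every $s\ne t$, because $y^{\rm st}$ has moving-average filter $1/a(z)$.

It follows that $\mathbf W^\top\mathbf f$ and $\mathbf W^\top\mathbf d_k$ are $O_p(\sqrt{nL})$, while $(\mathbf W^\top\mathbf W)^{-1}=O_p(1/n)$. Hence

$$\mathbf d_k^\top\boldsymbol\Pi\mathbf f=\mathbf d_k^\top\mathbf f+O_p(L),\qquad\|\boldsymbol\Pi\mathbf d_k\|^2=2m+O_p(L).\tag{S.4}$$

Put $R_k=\mathbf d_k^\top\mathbf f/\sqrt n$. Given either $\mathcal F_S$ or $\mathcal F_{S+n}$, the pair $(R_2,R_3)$ is normal with bounded covariance. The independent shocks $e_t$ keep this covariance uniformly positive definite. Since $L=o(\sqrt n)$, the first error in (S.4) is negligible on this scale.

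(i) Given $\mathcal F_{S+n}$, the mean of $R_2$ is $\lambda X$, where

$$X=\frac{\xi_{S+n}}{\sqrt n},\qquad \lambda=\beta\,a(\phi)(1-\phi^{2n})\sum_{t\in D_1}\phi^{t-1-S-n}.$$

We have $a(\phi)\ge1/C$, $n\beta\asymp1$ and $n|1-\phi|\asymp1$. So $\operatorname{sgn}(c)\lambda\ge1/C$.

Given $\mathcal F_S$, the variable $X$ is normal with variance bounded below. Also $|u_1|=o(\sqrt n)$, so $\operatorname{sgn}(x_{S+n}-x_1)=\operatorname{sgn}X$ with probability $1-o(1)$. With $\Phi$ the standard normal distribution function,

$$\operatorname{sgn}(c)\,\mathbb EM^{(1)}\ge\mathbb E\{2\Phi(|X|/C)-1\}-o(1).$$

The right side is bounded away from zero.

(ii) Each $\mathbf d_k$ sums to zero, so $\xi_S$ cancels and $(R_2,R_3)$ is centered. We split $\operatorname{Var}R_k$ into three parts.

The part from the errors $\epsilon$ is the same for both $k$. In the cross term between errors and regressor, each pair of dates $t<t'$ contributes the same multiple of $\beta d_{k,t}d_{k,t'}/n$, and pairs with $t>t'$ contribute nothing. Since $\sum_{t<t'}d_{k,t}d_{k,t'}=-m$, this term, including its diagonal, is $O(1/n)$. The part from the regressor is

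$$\Big(\frac{n\beta\,a(1)}{K+1}\Big)^2\operatorname{Var}\int_0^1(B_{s+2k-2}-B_s)\,ds+o(1)=\Big(\frac{n\beta\,a(1)}{K+1}\Big)^2\Big(2k-\frac73\Big)+o(1).$$

Thus $\operatorname{Var}R_3-\operatorname{Var}R_2\ge1/C$. By (S.4),

$$\mathbb EM^{(2)}=\frac2\pi\arcsin\operatorname{Corr}(R_3-R_2,R_3+R_2)+o(1),$$

which is positive and bounded away from zero. □

### A.2. Proof of Proposition 3.2

Under $H_0$ and given $\mathcal F_{S+n}$, the future outcomes of different units are independent Gaussian autoregressions. The signs use no regressor dated after $S+n$, so they are conditionally independent.

Fix a unit, and condition also on its future outcomes outside $D_1\cup D_2\cup D_3$. The remaining outcomes have density proportional to

$$\exp\Big\{-\frac1{2\sigma^2}\sum_t\Big(\sum_{j=0}^Ka_jy_{t-j}-\alpha\Big)^2\Big\}.$$

Each square contains at most one of them. They are therefore independent normals with variance $\sigma^2/\sum_ja_j^2$, and each mean is the same affine function of the $2K$ neighbors. Hence $\boldsymbol\Pi\mathbf y$ is centered normal with covariance proportional to $\boldsymbol\Pi$.

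This makes $M^{(1)}$ symmetric. The two linear forms compared in $M^{(2)}$ are jointly normal and centered, with equal variances. They are exchangeable, so $M^{(2)}$ is symmetric. □

### A.3. Proof of Theorem 3.3

(i) Each $Z_i(\varphi)$ is affine in $\varphi$, so the condition $\pm Z_i(\varphi)\ge z$ places its pair of coefficients in a half-plane. Half-planes cut out at most $N^2$ nonempty subsets of $N$ points. Hence $|\mathcal A_n|\le N^3+N\le2N^3$.

The family $\mathcal A_n$ is $\mathcal F_S$-measurable. By Proposition 3.2 and Hoeffding's inequality, each term in (2) exceeds the threshold with conditional probability at most $2/(12N^5)$. There are at most $N$ values of $n$. Even with three signs, the union bound is at most $3\cdot N\cdot2N^3\cdot2/(12N^5)=1/N$.

(ii) Fix a unit and $n$. Each of the three segments follows a gap of length $n$. Applying the hypothesis three times, we may replace them by i.i.d. segments independent of $\mathcal F_{S+n}$, at a total variation cost of at most $3C_0e^{-n/C_0}$.

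Exchanging the first two segments reverses $M^{(1)}$, and exchanging the last two reverses $M^{(2)}$. So after the replacement the signs are conditionally independent and symmetric. Apply the bound in (i), and sum the costs over units and $n$. □

### A.4. Proof of Theorem 3.6

(i) In regime (a), take $n=\lfloor T/2^j\rfloor$ with $j$ fixed and so large that the value of $h$ in Lemma A.2 still exceeds $h^*$. In regime (b), take $c\le2^j<2c$. In both cases $n\asymp\ell$, and $n\in\mathcal N$ for large $N$. With $r,p$ from Lemma A.3(ii), consider

$$A=\{i:b^2V_i/T^2\ge2rL,\ Z_i(\phi)\ge p\sqrt{2rL}\}.$$

Let $N_+,N_0,N_-$ count its members with labels $1,0,-1$. Fix $0<r_-<r<r_+$. On the event of Lemma A.4, for large $N$:

* a unit with label $1$ belongs to $A$ if $Q_i\ge2r_+L$ and $\zeta_i\ge(p-1)\sqrt{2r_+L}$;
* a member with label $0$ has $Q_i\ge2r_-L$ and $\zeta_i\ge p\sqrt{2r_-L}$;
* a member with label $-1$ has $Q_i\ge2r_-L$ and $\zeta_i\ge(p+1)\sqrt{2r_-L}$.

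The probabilities of these conditions follow from Lemma A.2 and the independence of $Q_i$ and $\zeta_i$. Take $r_\pm$ close to $r$. Apply Chebyshev's inequality to the first count and Markov's inequality to the others. For every $\delta>0$, with probability tending to one,

$$N_+\ge N^{E_1-\delta},\qquad N_0\le N^{E_0+\delta},\qquad N_-\le N^{E_1-4pr+\delta}.$$

For small $\delta$, this gives $N_-=o(N_+)$ and $N_+^2/|A|\ge N^{\delta'}$ for some $\delta'>0$.

Use $k=2$ if $\phi=1$ and $k=1$ otherwise. Given the labels and $\mathcal F_S$, the signs are independent. Those of non-causal units have mean zero, by the proof of Proposition 3.2. Lemma A.5 and Chebyshev's inequality give

$$\Big|\sum_{i\in A}M^{(k)}_{i,n}\Big|\ge\eta N_+-N_--O_p\big(\sqrt{|A|}\big).\tag{S.5}$$

Hence $\mathcal M\ge\eta^2N^{\delta'}/4$ with probability tending to one, which exceeds the threshold.

(ii) Take $\gamma_{ij}=0$ and $\mu_i'=0$. Under both hypotheses, draw the $\mu_i$ independently from a centered normal law, and let its variance tend to infinity with $N,T$ fixed. In total variation, the outcome averages become independent of the regressors and demeaned outcomes, with the same law under both hypotheses. It therefore suffices to consider the regressors and demeaned outcomes.

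Given the regressor, the standardized and demeaned vector of $y_t-\varrho u_t$ equals $\beta\tilde{\boldsymbol\xi}$ plus demeaned standard normal noise. With $Q$ and $\zeta$ computed from the full sample, the likelihood ratio of a causal unit is, under the null,
$$\Lambda=e^{-Q/2}\cosh(\sqrt Q\,\zeta).$$
By convexity, $\mathbb E_0\Lambda^p\le\mathbb Ee^{p(p-1)Q/2}$. With $p$ from Lemma A.3(i), Lemma A.2 gives

$$N\varepsilon^p\mathbb E_0\Lambda^p\le N^{1-p(1-\theta)+\Psi_h(p(p-1))+o(1)}\to0.$$

Lemma A.1 completes the proof. □

### A.5. Proofs of Theorem 3.8 and Corollary 3.9

Let $\mathbf G$ be the matrix with ones strictly below the diagonal and zeros elsewhere. Since $\mathbf G+\mathbf G^\top=\mathbf 1\mathbf 1^\top-\mathbf I$,

$$2\mathbf v^\top\mathbf G\mathbf v=-\|\mathbf v\|^2\qquad\text{for }\mathbf v\perp\mathbf 1.\tag{S.6}$$

(i) Take $n=\lfloor T/2^j\rfloor$ with $j$ fixed, and put $f=1-9\cdot2^{-j}$. Lemmas A.4(iii)–(iv) and A.5(ii) apply to the causal units, whose standardized coefficients are uniformly of order $1/T$. Lemma A.4(iii) also applies to non-causal units, because $Y_i$ does not involve their regressors.

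The leading term of $Y_i$ is standard normal for a non-causal unit. For a causal unit it is centered normal with variance $1+(fb'/\pi)^2+o(1)$. This follows from (S.6) and $\|\mathbf G^\top\mathbf c\|^2\sim S^2/\pi^2$.

If $b'>\pi\sqrt{(1-\theta)/\theta}$, choose $j$ and $z$ with $1<z<\theta\{1+(fb'/\pi)^2\}$. With probability tending to one, the group $\{i:Y_i\ge\sqrt{2zL}\}$ contains no non-causal unit and at least $N^\delta$ causal units, for some $\delta>0$. If $\theta>1/2$, use the whole panel as the group. In either case, apply the argument of (S.5) to $M^{(2)}$, counting both nonzero labels in $N_+$.

(ii) Take $\gamma_{ij}=0$, $\mu_i'=0$ and $\sigma_i=\tau_i=1$, and eliminate the levels as in Section A.4. Let $\mathbf P$ be the demeaning matrix and $\mathbf F=\beta\mathbf P\mathbf G$. Then $\|\mathbf F\|\to b'/\pi$ and $\|\mathbf F\|_F\le C$. For a causal unit, the demeaned outcomes and the regressor increments are $(\mathbf P\boldsymbol\epsilon+\mathbf F\mathbf u,\ \mathbf u)$.

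Fix a small $\delta>0$. Give each non-causal unit the regressor increments $\mathbf u+\mathbf z$, where $\mathbf z$ is an independent centered normal vector with covariance

$$\mathbf H=(1+1/\delta)(\mathbf F\mathbf F^\top+\mathbf F^\top\mathbf F).$$

This respects Assumption 3.1 and does not depend on the sign of $\beta$.

Consider a linear functional of the data with coefficients $(\mathbf v,\mathbf w)$, where $\mathbf v\perp\mathbf 1$. Put $R=\|\mathbf v\|^2+2\rho\mathbf v^\top\mathbf w+\|\mathbf w\|^2$. Its null variance is $R+\mathbf w^\top\mathbf H\mathbf w$. By (S.6), its variance for a causal unit is

$$R+\|\mathbf F^\top\mathbf v\|^2+2\mathbf v^\top\mathbf F\mathbf w-\rho\beta\|\mathbf v\|^2.$$

We have $R\ge\|\mathbf v+\rho\mathbf w\|^2$ and $R\ge(1-\rho^2)\|\mathbf v\|^2$. Also,

$$\begin{aligned}
\|\mathbf F^\top\mathbf v\|^2&\le(1+\delta)\|\mathbf F\|^2\|\mathbf v+\rho\mathbf w\|^2+(1+1/\delta)\|\mathbf F^\top\mathbf w\|^2,\\
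2\mathbf v^\top\mathbf F\mathbf w&\le\delta\|\mathbf v\|^2+\|\mathbf F\mathbf w\|^2/\delta.
\end{aligned}$$

The eigenvalues $\lambda_j$ of the causal covariance relative to the null covariance therefore satisfy

$$\lambda_j-1\le(1+\delta)\|\mathbf F\|^2+\frac{\delta+|\beta|}{1-\rho^2}.$$

For small $\delta$, the right side stays below a constant smaller than $(1-\theta)/\theta$. So we can fix $p\in(1/(1-\theta),2]$ such that every $(p-1)(\lambda_j-1)$ stays below a constant smaller than one.

Both covariances have eigenvalues in $[1/C,C]$, and their difference has bounded Frobenius norm. Hence $\lambda_j\ge1/C$ and $\sum_j(\lambda_j-1)^2\le C$. For either sign of $\beta$, Gaussian integration gives

$$\mathbb E_0\Lambda^p=\prod_j\lambda_j^{-(p-1)/2}\{1-(p-1)(\lambda_j-1)\}^{-1/2}\le\exp\Big\{C\sum_j(\lambda_j-1)^2\Big\},$$

because the terms linear in $\lambda_j-1$ cancel in the logarithm. By convexity, $\mathbb E_0\Lambda^p$ is also bounded for the mixture of the two signs. Since $N\varepsilon^p\to0$, Lemma A.1 proves (ii).

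For Corollary 3.9, take $\rho=0$. The ideal statistic of a non-causal unit is standard normal for every regressor independent of the errors, including the one just constructed. So, under each hypothesis, the $N$ statistics have the same joint law here as in Theorem 3.6. The bound just proved applies to them. □

### A.6. Proof of Theorem 3.10

*Null behavior.* Under $H_0$, the sequence $s_j$ is a Gaussian first-order autoregression with an intercept, whatever the value of $\gamma$. Condition on $\mathcal F_{S+n}$ and on the odd-indexed $s_j$. Then $(q_2,q_4,q_6,q_8)$ is normal, and the mean of $q_{2k}$ is a common affine function of $s_{2k-1}+s_{2k+1}$. The second differences of that sequence are $g_1+g_2$ and $g_2+g_3$. So $U$ is conditionally centered normal and $M^{(3)}$ is symmetric. Section A.3 already allows for three signs.

*Boundaries.* The series $\Delta y$ follows the earlier outcome equation with $\gamma=0$. So the lower bounds and the analysis of the groups carry over. It remains to prove Lemma A.5(ii) for $M^{(3)}$ when $n=\lfloor T/2^j\rfloor$ with $j$ fixed and large.

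For a causal unit, $q_k$ depends only on shocks dated in $(S+(k-1)n,\,S+(k+1)n]$. Thus $(q_2,\dots,q_8)$ is independent of $\mathcal F_S$, and it is centered normal, stationary and one-dependent. With $\bar b=n\beta\tau/\sigma$,

$$\frac{\operatorname{Var}q_k}{n\sigma^2}=2+\frac{2\bar b^2}3+o(1),\qquad\frac{\operatorname{Cov}(q_k,q_{k+1})}{n\sigma^2}=-1+\frac{\bar b^2}6+o(1).$$

Rescale to unit variance and write the first autocorrelation as $(\delta-1)/2$. Then $\delta=\bar b^2/(2+2\bar b^2/3)+o(1)$. For fixed $j$ this is bounded away from zero, and it is uniformly small when $j$ is large.

Since $g_k=q_{2k}+2q_{2k+1}+q_{2k+2}$, the covariance $\boldsymbol\Sigma$ of $\mathbf g=(g_1,g_2,g_3)$ is tridiagonal, with diagonal $2+4\delta$ and off-diagonal $2\delta-1$. With $\mathbf v=\boldsymbol\Sigma^{-1}\mathbf g$,

$$\mathbb E\{(q_2,q_4,q_6,q_8)\mid\mathbf g\}=\delta\,(v_1,\ v_1+v_2,\ v_2+v_3,\ v_3).$$

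Substituting this and $\mathbf g=\boldsymbol\Sigma\mathbf v$ into $U$ gives

$$\mathbb E(U\mid\mathbf g)=8\delta^2(v_1-v_3)(v_1+v_2+v_3).$$

At $\delta=0$, the coefficient of $\delta^2$ equals $2\Gamma$, where $\Gamma=(g_1-g_3)(3g_1+4g_2+3g_3)$.

Given $\mathbf g$, the variable $U$ is normal. For small $\delta$, its standard deviation is comparable to $\|(g_1+g_2,g_2+g_3)\|$, and so is at least $|g_1-g_3|/C$. Since $v_1-v_3=(g_1-g_3)/(2+4\delta)$, the ratio of its conditional mean to its standard deviation is at most $C\delta^2\|\mathbf g\|$ in absolute value. By dominated convergence,

$$\lim_{\delta\downarrow0}\delta^{-2}\,\mathbb EM^{(3)}=\sqrt{\frac2\pi}\;\mathbb E_{\delta=0}\frac{2|\Gamma|}{\operatorname{sd}(U\mid\mathbf g)}>0.$$

Thus, for large fixed $j$, the mean of $M^{(3)}$ is bounded below by a positive constant for every causal unit. Sections A.4 and A.5 now apply with $M^{(3)}$ in place of $M^{(2)}$. □
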